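# High-Order Functionals from Few Copies at a Time: Lower Bounds and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang (2026) showed that $\mathrm F_\alpha(\rho)=\operatorname{tr}(\rho^\alpha)$ can be estimated from $n$ copies of a state of any dimension at the optimal mean squared error $\alpha/n$, when $\alpha\lesssim n\lesssim\alpha^{3-o(1)}$. That estimator measures at least $\lfloor\alpha\rfloor$ copies jointly. We determine how far this number can be reduced. For adaptive estimators that measure at most $k$ copies at a time and keep no quantum memory, the minimax risk in unbounded dimension is, up to universal constants,
$$\min\{1,\alpha/n\}+\alpha^2(1-k/\alpha)^{2(\alpha-k)}(2\alpha)^{-2k},$$
whenever $n\ge k\ge2$ and either $k\le\alpha/2$ or $k=\alpha-1$. For all other real $\alpha\ge k+1$, the second term is correct up to a factor $e^{O(\sqrt k)}$. Thus, for fixed $k$, the rate $\alpha/n$ is attainable exactly up to $n\asymp\alpha^{2k-1}$. In particular, two-copy SWAP tests cover Wang's entire range, and no two-copy estimator keeps the rate beyond $n\asymp\alpha^3$. The case $k=\alpha-1$ locates, up to a constant factor, an accuracy threshold left open by Ye, Liu, and Deng (2025).

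## 1 Introduction

**High-order functionals.** The quantity $\mathrm F_\alpha(\rho)=\operatorname{tr}(\rho^\alpha)$ determines the Rényi and Tsallis entropies of a quantum state. For large real $\alpha$, the estimators of [JVHW17] for distributions and of [CW25] for states reach constant accuracy with $O(\alpha^2)$ samples in any dimension. Wang [Wan26a] reduced this to the optimal $\Theta(\alpha)$. He also proved that the minimax mean squared error (MSE) is of order $\alpha/n$ for $\alpha\lesssim n\lesssim\alpha^{3-o(1)}$.

**Joint measurements.** Wang's estimator applies a controlled cyclic shift to $\lfloor\alpha\rfloor$ copies of $\rho$, and consumes further copies coherently to handle the fractional part of $\alpha$. The size of each measurement therefore grows with the order. This leads to the question:

$$\textit{How many copies must be measured jointly to attain the rate }\alpha/n\,?\tag{$*$}$$

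Ye, Liu, and Deng [YLD25] proved that, in large dimension, $k$-copy measurements cannot distinguish two spectra whose first $k$ power sums agree. This creates an *error floor*, which no dimension-independent number of samples removes. Its height was left open even for $\alpha=k+1$.

**Our contributions.** We determine the floor, and show that the rate $\alpha/n$ can be kept until the floor is reached. For a fixed measurement size the answer is as follows.

**Theorem 1.1.** *Fix $k\ge2$. For real $\alpha\ge k+1$ and $n\ge\alpha$, the minimax MSE of estimating $\mathrm F_\alpha(\rho)$ in unbounded dimension by adaptive $k$-copy measurements is*
$$\Theta_k\!\left(\alpha/n+\alpha^{2-2k}\right).$$

So $k$ copies at a time give the rate $\alpha/n$ if and only if $n=O_k(\alpha^{2k-1})$. Two copies suffice throughout the range of [Wan26a], and each further copy extends the range by a factor $\alpha^2$.

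### 1.1 Main results

The letters $c,C$ and the relations $\lesssim,\gtrsim,\asymp$ involve only universal positive constants.

A *$k$-copy estimator* works in rounds. In each round it measures at most $k$ fresh copies of $\rho$, using a POVM that may depend on earlier outcomes and on private randomness. Only classical information passes between rounds. Define
$$R_k(n,\alpha)=\sup_{d\ge2}\ \inf_{\hat E}\ \sup_{\rho\in\mathcal D(\mathbb C^d)}\mathbb E\big[(\hat E-\mathrm F_\alpha(\rho))^2\big],$$
where $\hat E$ ranges over $k$-copy estimators using at most $n$ copies in total. Put
$$\Delta=\alpha\Big(1-\frac k\alpha\Big)^{\alpha-k}(2\alpha)^{-k}.$$

**Theorem 1.2** (Theorem 2.1 simplified). *Let $n\ge k\ge2$. If $\alpha\ge2k$ or $\alpha=k+1$, then*
$$R_k(n,\alpha)\asymp\min\{1,\alpha/n\}+\Delta^2 .$$

The constants do not depend on $k$, $n$ or $\alpha$. The estimator is non-adaptive, and the lower bound holds already for states of rank at most $k+1$.

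For $\alpha=k+1$ we have $\Delta=(2k+2)^{-k}$. Ye, Liu, and Deng proved hardness at errors below a constant times this value. They noted that, by [SLLJ25], errors above $2(k+1)e^{-k}$ are easy, and asked where the transition lies [YLD25, Section 1.3]. The truncation bound in [SLLJ25, Lemma 2] is $\alpha/k!$, which still leaves a gap of roughly $(2e)^k$. Theorem 1.2 places the transition at $\Theta((2k+2)^{-k})$.

### 1.2 Techniques

#### 1.2.1 The estimator

We estimate $\mathrm F_2,\dots,\mathrm F_k$, fit a spectrum to these values, and output its $\mathrm F_\alpha$. The main task is to bound $\mathrm F_\alpha(P)-\mathrm F_\alpha(Q)$ for two spectra whose first $k$ power sums are close. There are three steps.

**Step 1: Count sign changes.** The difference $\xi$ of the two eigenvalue counting functions is integer-valued. A sign change of $\xi$ at $y$ therefore uses at least $2y$ of the total trace.

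**Step 2: Cancel them.** We multiply the Cauchy transform of $y\xi(y)$ by an analytic function that vanishes at the sign changes above a level $L$. The jump of the product across the real line is then nonnegative above $L$, so it is controlled by the jump on $[0,L]$. Choosing $L$ uniformly at random makes the logarithmic cost of a sign change at most linear in its position. Step 1 then gives the sharp factor $(2k)^{-k}$.

**Step 3: Pass to order $\alpha$.** A contour integral converts this into a bound for every real $\alpha\ge k+1$.

**Comparison with prior approaches.** Shin, Lee, Lee, and Jeong [SLLJ25] extrapolate integer moments by the Newton–Girard recursion. For error $\varepsilon$ they use about $\ln(2\alpha/\varepsilon)$ moments and $\widetilde O(\alpha^2/\varepsilon^2)$ samples. In the range of Corollary 2.2, we use $O(1+\ln(1/\varepsilon)/\ln\alpha)$ moments and $O(\alpha/\varepsilon^2)$ samples, and both are optimal. Fitting a spectrum to moments is standard; see [KV17]. Test functions adapted to sign changes come from the Markov moment problem [KN77].

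#### 1.2.2 Lower bounds

Ye, Liu, and Deng obtain their hard pair for $\alpha=k+1$ from a Chebyshev polynomial. All of its eigenvalues are $O(1/k)$, so for large $\alpha$ its gap in $\mathrm F_\alpha$ is exponentially small in $\alpha$. We shrink the Chebyshev part to total mass $k/\alpha$ and add one large eigenvalue. Changing the constant term of the characteristic polynomial then moves the large eigenvalue while preserving $k$ power sums. For fixed $k$, the resulting gap is only polynomially small in $\alpha$.

### 1.3 Related work

Integer moments can be estimated by the generalized SWAP test [EAO+02], and simultaneously by commuting observables [CWYZ26]. For fixed orders and unrestricted measurements, see [AISW20, CW25, Wan26b]. The papers [Zen26, Liu26] treat fixed integer orders under restricted measurements, with a focus on the dependence on the dimension. Tradeoffs between measurement size and sample size are also known for testing [WC26] and tomography [KLMR26].

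Our parameter $k$ counts copies that interact coherently. With qubit resets, the width of a circuit can be smaller [YS21].

### 1.4 Discussion

Without restrictions on measurements, [Wan26a] finds the same rate for distributions and for states. With $k$-copy measurements the two problems separate at the floor, since a distribution is sampled one copy at a time. We leave three questions open.

1. For $k$ close to $\alpha$, Theorem 2.1 identifies a correction factor but not its exponent. What is the exact correction?
2. How does the risk decrease once $n$ is large compared with the dimension?
3. Can the fitting step be replaced by a fast algorithm? We make no claim about its running time, and have not optimized constants.

## 2 Overview

Throughout, $k\ge2$ is an integer, $\alpha\ge k+1$ is real, and
$$s=\alpha-k,\qquad \Lambda=\Big(1+\frac k{s^2}\Big)^{s-1}.$$

**Theorem 2.1** (Theorems 4.1 and 5.1 combined). *For all $n\ge k\ge2$ and real $\alpha\ge k+1$,*
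$$\min\{1,\alpha/n\}+\Lambda^2\Delta^2\ \lesssim\ R_k(n,\alpha)\ \lesssim\ \min\{1,\alpha/n\}+\Lambda^{C}\Delta^2 .$$

The inequality $\ln(1+x)\le\min\{x,\sqrt x\}$ gives
$$1\le\Lambda\le\min\{e^{k/s},e^{\sqrt k}\},\qquad \alpha(2e\alpha)^{-k}\le\Delta\le\alpha(2\alpha)^{-k}.\tag{1}$$
Also $\Lambda=1$ when $s=1$. Theorems 1.1 and 1.2 follow. For later use, note that
$$\Lambda\Delta=s\Big(\frac{s^2+k}{s\alpha}\Big)^{s-1}(2\alpha)^{-k}\asymp(2k)^{-k}\qquad\text{for }1\le s\le4.\tag{2}$$

### 2.1 Measurement size and sample complexity

**Corollary 2.2.** *Let $\alpha$ be sufficiently large and $\alpha^{-\alpha/4}\le\varepsilon\le1/2$. The least $k$ for which $R_k(n,\alpha)\le\varepsilon^2$ holds for some $n$ is*
$$\Theta\Big(1+\frac{\ln(1/\varepsilon)}{\ln\alpha}\Big).$$
*A measurement size of this order suffices with $n\asymp\alpha/\varepsilon^2$.*

*Proof.* Take $k=2+\lceil\ln(1/\varepsilon)/\ln\alpha\rceil\le\alpha/2$. Then $\Delta\le\varepsilon/\alpha$ by (1), and Theorem 1.2 gives the upper bound.

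Conversely, suppose that a size $k$ suffices. We may increase it to at least $2$. If $k\le\alpha-1$, Theorem 2.1 forces $\alpha(2e\alpha)^{-k}\lesssim\varepsilon$, so $k\ge\ln(1/\varepsilon)/\ln(2e\alpha)$. If $k>\alpha-1$, the last inequality holds by the assumption on $\varepsilon$. ∎

## 3 Preliminaries

### 3.1 Basic notation

A *spectrum* is a probability vector $P=(p_1\ge p_2\ge\cdots)$ of finite length, and $\mathrm F_\beta(P)=\sum_ip_i^\beta$. For $\pi\in S_k$, let $U_\pi$ be the unitary that permutes $k$ tensor factors. If $\pi$ is a $j$-cycle fixing the other points, then $\operatorname{tr}(U_\pi\rho^{\otimes k})=\mathrm F_j(\rho)$.

### 3.2 Classical tools

**Fact 3.1** (Plemelj's formula and the $L^2$ isometry of the Hilbert transform). *Let $v$ be real, compactly supported and piecewise linear, and let $\Psi(x)=\int\frac{v(y)}{x-y}\,dy$. Then $\Psi$ extends continuously to the real line from either side, apart from logarithmic singularities at the jumps of $v$. Moreover,*
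$$\operatorname{Im}\Psi(y+i0)=-\pi v(y)\ \text{ a.e.},\qquad\|\Psi(\cdot+i0)\|_{L^2}=\sqrt2\,\pi\|v\|_{L^2}.$$

**Fact 3.2** (Bombieri's inequality [BBEM90], in Gaussian form). *If $f_1,f_2$ are homogeneous complex polynomials and $g$ is a standard complex Gaussian vector, then*
$$\mathbb E|f_1(g)f_2(g)|^2\ge\mathbb E|f_1(g)|^2\;\mathbb E|f_2(g)|^2 .$$

**Fact 3.3** (Hermite–Genocchi formula; see [dB05]). *Let $x_0,\dots,x_k>0$ be distinct, and let $E_0,\dots,E_k$ be independent exponential variables of mean one. Then*
$$\sum_{i}\frac{x_i^{\alpha-1}}{\prod_{j\ne i}(x_i-x_j)}=\frac1{\Gamma(s)}\,\mathbb E\Big(\sum_ix_iE_i\Big)^{s-1}.$$

The usual form of the right side is $\binom{\alpha-1}k\mathbb E(\sum_i w_ix_i)^{s-1}$, with $w$ uniform on the simplex. To pass between the two, take $w_i=E_i/\sum_jE_j$. This vector is independent of $\sum_jE_j$, whose moment of order $s-1$ is $\Gamma(\alpha)/k!$.

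## 4 Upper Bounds

**Theorem 4.1.** *For $n\ge k\ge2$ and $\alpha\ge k+1$, in every dimension there is a non-adaptive $k$-copy estimator with values in $[0,1]$ and MSE at most $C\alpha/n+C\Lambda^C\Delta^2$.*

For two spectra $P,Q$, write
$$D_\beta=\frac{\mathrm F_\beta(P)-\mathrm F_\beta(Q)}\beta,\qquad \delta=\sum_{j=2}^k(2/3)^{k-j}|D_j| .$$
The proof rests on a deterministic inequality.

**Proposition 4.2** (Stability of high-order power sums). *For any two spectra,*
$$|\mathrm F_\alpha(P)-\mathrm F_\alpha(Q)|\le C\alpha\max\{p_1,q_1,0.6\}^{s}\,\delta+C\Lambda^C\Delta .$$

Section 4.1 deduces Theorem 4.1 from it. Sections 4.2–4.4 prove the proposition.

### 4.1 The estimator

For $2\le j\le k$, let $\mathcal O_j$ be the average of $U_\pi$ over all $j$-cycles in $S_k$, as in [AISW20, CWYZ26]. These operators are Hermitian. They commute because class sums are central in the group algebra.

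1. Split the copies into $\lfloor n/k\rfloor$ blocks of size $k$. Measure $\mathcal O_2,\dots,\mathcal O_k$ on each block, and let $\hat{\mathrm F}_j$ be the average outcome of $\mathcal O_j$.
2. Choose a spectrum $Q$ of length $d$ minimizing $\sum_{j=2}^k(2/3)^{k-j}|\hat{\mathrm F}_j-\mathrm F_j(Q)|/j$.
3. Output $\mathrm F_\alpha(Q)$.

For $k=2$, the measurement is the SWAP test.

*Proof of Theorem 4.1.* Let $P$ be the spectrum of $\rho$, and put
$$\theta=\min\{1-p_1,1/k\},\qquad Z=\sum_{j=2}^k(2/3)^{k-j}\frac{|\hat{\mathrm F}_j-\mathrm F_j(P)|}j .$$
The choice of $Q$ gives $\delta\le2Z$.

Average $(U_\pi+U_\pi^\dagger)/2$ over $\lfloor k/j\rfloor$ disjoint $j$-cycles. This observable has mean $\mathrm F_j(P)$ and variance at most $(1-\mathrm F_j(P)^2)/\lfloor k/j\rfloor$. The average of its conjugates under $S_k$ is $\mathcal O_j$. The seminorm $A\mapsto\|A(\rho^{\otimes k})^{1/2}\|_{\mathrm{HS}}$ is invariant under these conjugations, so the same variance bound holds for $\mathcal O_j$. Since $\mathrm F_j(P)\ge1-j(1-p_1)$,
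$$\operatorname{Var}\hat{\mathrm F}_j\le\frac{4j}n\min\{1,2j(1-p_1)\}\le\frac{8j^2\theta}n\cdot\frac kj .$$
Minkowski's inequality and $k/j\le1+k-j$ give
$$\mathbb EZ^2\lesssim\theta/n.\tag{3}$$

**Case 1: $\theta\le2/\alpha$.** Then $\alpha^2\mathbb EZ^2\lesssim\alpha/n$, and Proposition 4.2 gives the claim.

**Case 2: $\theta>2/\alpha$.** Then $k<\alpha/2<s$. By (3), the event $Z\ge\theta/8$ has probability $O(1/(n\theta))=O(\alpha/n)$, and the error is always at most one.

Outside this event, we use $\mathrm F_k(P)\le p_1^{k-1}\le e^{-k\theta/2}\le1-3k\theta/8$ to get
$$1-k(1-q_1)\le\mathrm F_k(Q)\le\mathrm F_k(P)+2kZ\le1-k\theta/8 .$$
Hence $\max\{p_1,q_1,0.6\}\le1-\theta/8$. The first term of Proposition 4.2 then contributes at most $C\alpha^2e^{-\alpha\theta/8}\theta/n\lesssim\alpha/n$ to the MSE. ∎

### 4.2 Sign changes of the counting function

We begin the proof of Proposition 4.2. By symmetry, assume $p:=p_1\ge q:=q_1$. We may assume that the nonzero entries of $P$ and $Q$ are not the same, so that $\eta:=1-q>0$. For $y>0$ define
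$$\xi(y)=\#\{i:p_i>y\}-\#\{i:q_i>y\},\qquad\text{so that}\qquad D_\beta=\int_0^py^{\beta-1}\xi(y)\,dy .$$
Write $\xi=\xi_0+\mathbf 1_{[q,p)}$, where $\xi_0$ counts only the entries with $i\ge2$. In each spectrum these entries sum to at most $\eta$.

**Distant top eigenvalues.** Suppose that $p-q>3\eta/(2k)$. Since $\xi\ge1$ on $[q,p)$,
$$A:=\int_q^py^{k-1}\xi(y)\,dy\ge\frac{3\eta q^{k-1}}{2k}.$$
On $(0,q)$ we have $\xi=\xi_0$. Thus, for $\beta\ge k$,
$$\Big|\int_0^qy^{\beta-1}\xi(y)\,dy\Big|\le\frac{\eta q^{\beta-1}}\beta\le\frac23q^{\beta-k}A .$$
Hence $D_k\ge A/3$ and $|D_\alpha|\le\frac53p^sA\le5p^s\delta$, which proves the proposition in this case. From now on we assume
$$p-q\le\frac{3\eta}{2k},\qquad\text{and hence}\qquad\eta^k\le16(1-p)^k.\tag{4}$$

**The sign changes.** The function $\xi_0$ is not identically zero, because both spectra sum to one. Let
$$y_0=\sup\{y:\xi_0(y)\ne0\}\le\min\{p,1/2\}.$$
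Define $y_{i+1}=\sup\{y<y_i:\xi_0(y)\xi_0(y_i-)<0\}$ for as long as this set is nonempty, and put
$$t=2\eta-2\sum_{i\ge1}y_i .$$

**Lemma 4.3.** *We have $y_0\le t$, and $|y\xi_0(y)|\le t$ for all $y>0$.*

*Proof.* For a step function $f$, let $V(f)=\sum_{y>0}y\,|f(y+)-f(y-)|$. Then $V(\xi_0)\le2\eta$.

Write $\xi_0=\sigma+\zeta$ with $\sigma=\operatorname{sgn}\xi_0$. Both summands are nondecreasing functions of the integer $\xi_0$, so $V(\xi_0)=V(\sigma)+V(\zeta)$. The function $\sigma$ jumps by one at $y_0$, and by a total of at least two in each interval $[y_{i+1},y_i)$. Therefore $V(\sigma)\ge y_0+2\sum_{i\ge1}y_i$, which gives $y_0+V(\zeta)\le t$. Finally, $|y\sigma(y)|\le y_0$ and $|y\zeta(y)|\le V(\zeta)$. ∎

Let $Y=\{y_1,y_2,\dots\}$ if $\xi_0(y_0-)>0$, and $Y=\{y_0,y_1,\dots\}$ otherwise. Then $\xi_0(y)\prod_{a\in Y}(y-a)\ge0$ for $y>0$. Since $\xi_0\ge0$ on $[q,\infty)$, no element of $Y$ exceeds $q$. Consequently,
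$$\xi(y)\prod_{a\in Y}(y-a)\ge0\quad(y>0),\qquad\qquad\sum_{a\in Y}a\le2\eta.\tag{5}$$

### 4.3 An analytic multiplier

For $L>0$, let $\omega=\omega_L$ be the conformal map from the complement of $[0,L]$ in the Riemann sphere to the unit disc, given by
$$x=\frac{L(1+\omega)^2}{4\omega}.$$
It vanishes at infinity, is positive and decreasing on $(L,\infty)$, and is negative on $(-\infty,0)$. Define
$$H(x)=\Big(\frac L{4\omega(x)}\Big)^{k-2}\prod_{a\in Y,\ a>L}\frac{1-\omega(x)/\omega(a)}{1-\omega(x)\omega(a)} .$$
This function is analytic on $\mathbb C\setminus[0,L]$. By (5), $\xi H\ge0$ on $(L,\infty)$. On both sides of $[0,L]$, its modulus is the constant
$$M_L=(L/4)^{k-2}\prod_{a\in Y,\ a>L}\frac1{\omega_L(a)} .$$
Put $L_*=2\eta/k$ and $w=t/L_*$.

**Lemma 4.4.** *There is an $L\in(0,\min\{L_*,y_0\}]$ such that*
$$M_L\le e^3(1+4w)e^{-w}(L_*/4)^{k-2}.\tag{6}$$
*For this $L$, we have $|H(x)|\ge|x|^{k-2}$ for $x<0$, and*
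$$\Big|\ln\big|H(x)/x^{k-2}\big|\Big|\le\frac{14}{|x|-y_0}\qquad\text{for }|x|>y_0.\tag{7}$$

*Proof.* If $\omega_L(a)=e^{-u}$, then $L=a/\cosh^2(u/2)$. Hence
$$\int_0^a\ln\frac1{\omega_L(a)}\,dL=\int_0^\infty\frac{a\,du}{\cosh^2(u/2)}=2a .$$
Take $L$ uniformly from $(0,L_*)$. The contributions to $\mathbb E\ln M_L$ are as follows.

- The factor $(L/4)^{k-2}$ contributes $(k-2)(\ln(L_*/4)-1)$.
- The points $y_i$ with $i\ge1$ contribute at most $2\sum_{i\ge1}y_i/L_*=k-w$.
- The point $y_0$, if present, contributes at most $1+\ln(1+4w)$, because its factor is at most $1+4y_0/L\le(1+4w)L_*/L$.

So some $L\le L_*$ satisfies (6). If $L>y_0$, replace it by $y_0$, which does not increase $M_L$.

For $x<0$ we have $-1<\omega<0$. Then $|L/(4\omega)|=|x|/(1+\omega)^2\ge|x|$, and every factor of the product defining $H$ is at least one.

For (7), direct substitution gives
$$\frac{H(x)}{x^{k-2}}=(1+\omega(x))^{-2(k-2)}\prod_{a\in Y,\ a>L}\Big(1-\frac ax\Big)\frac{(1+\omega(x))^2}{(1-\omega(x)\omega(a))^2}.$$
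The Schwarz lemma on $\{|x|>L\}$ gives $|\omega(x)|\le L/|x|$. Also $|\ln|1+z||\le|z|/(1-|z|)$ for $|z|<1$. The left side of (7) is therefore at most
$$\frac{2kL+5\sum_{a\in Y}a}{|x|-y_0}\le\frac{14\eta}{|x|-y_0}.\qquad∎$$

Fix this $L$, and let
$$\Psi(x)=\int_0^p\frac{y\xi(y)}{x-y}\,dy .$$

**Lemma 4.5.** *There are a polynomial $\Pi$ and a real signed measure $\mu$ on $[0,p]$ such that*
$$H(x)\Psi(x)=\Pi(x)+\int\frac{d\mu(y)}{x-y}\qquad\text{for }x\notin[0,p].$$
*They satisfy $\max_{|x|\le0.6}|\Pi(x)|\lesssim\delta$, $|\mu([0,p])|\lesssim\delta$ and $|\mu|([0,p])\lesssim\delta+b$, where*
$$b=e^{-ky_0/4}\Big(\frac{1-p}{2k}\Big)^k .$$

*Proof.* Let $\Pi$ be the polynomial part of $H\Psi$ at infinity, and set
$$d\mu(y)=-\frac1\pi\operatorname{Im}(H\Psi)(y+i0)\,dy .$$
The function $H$ is bounded near $[0,p]$, and $\Psi$ has only logarithmic singularities. Cauchy's formula, with the contour collapsed onto $[0,p]$, gives the representation.

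Near infinity, $\Psi=\sum_{j\ge2}D_jx^{1-j}$ and $H=x^{k-2}\sum_{m\ge0}c_mx^{-m}$. Since $y_0\le1/2$, applying (7) on $|x|=0.6$ gives $|c_m|\lesssim0.6^m$. Write
$$H\Psi=\sum_{j\ge2}\nu_jx^{k-1-j},\qquad\nu_j=\sum_{i=2}^jc_{j-i}D_i .$$
As $0.6<2/3$, we obtain $\sum_{j=2}^k(2/3)^{k-j}|\nu_j|\lesssim\delta$. This bounds both $\Pi=\sum_{j<k}\nu_jx^{k-1-j}$ and $\mu([0,p])=\nu_k$.

On $(L,p]$, the density of $\mu$ is $y\xi(y)H(y)\ge0$. Therefore
$$|\mu|([0,p])\le|\nu_k|+2|\mu|([0,L]).$$
To bound the last term, split $y\xi(y)$ into $y\mathbf 1_{[q,p)\cap[2L,\infty)}(y)$ and a remainder.

The Cauchy transform of the first part has modulus at most $2(p-q)\le2L_*$ on $[0,L]$. By Lemma 4.3 and $L\le t$, the remainder is bounded by $3t$ and supported in $[0,2t]$. Fact 3.1 and the Cauchy–Schwarz inequality give
$$\frac1\pi\int_0^L|\Psi(y+i0)|\,dy\le tL_*+6t^2\le6L_*^2(1+w)^2 .$$
Multiplying by (6),
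$$|\mu|([0,L])\lesssim(1+w)^3e^{-w}\Big(\frac\eta{2k}\Big)^k\lesssim e^{-w/2}\Big(\frac\eta{2k}\Big)^k .$$
This is $O(b)$, by (4) and $w\ge ky_0/2$. ∎

### 4.4 Passing to order $\alpha$

*Proof of Proposition 4.2, concluded.* Let $\gamma_R$ be the positively oriented boundary of the disc $|x|<R$ slit along the negative axis. Put $G(x)=x^{\alpha-2}/H(x)$, using the principal power. This function is analytic off $(-\infty,y_0]$. By Lemma 4.4,
$$|G(x)|\le|x|^s\ \text{ on the slit},\qquad|G(x)|\le|x|^se^{14/(|x|-y_0)}\ \text{ for }|x|>y_0.\tag{8}$$
Cauchy's formula and Lemma 4.5 give
$$D_\alpha=\frac1{2\pi i}\int_{\gamma_2}x^{\alpha-2}\Psi(x)\,dx=\frac1{2\pi i}\int_{\gamma_2}G\,\Pi\,dx+\int K\,d\mu,\tag{9}$$
where
$$K(y)=\frac1{2\pi i}\int_{\gamma_2}\frac{G(x)}{x-y}\,dx .$$
The integrals converge absolutely, since $|G(x)/(x-y)|\le|x|^{s-1}$ on the slit. Moving the contour to $\gamma_{0.6}$ shows that the term containing $\Pi$ is $O(0.6^s\delta)$.

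We claim that, for every $0<\epsilon\le1/30$,
$$\sup_{0\le y\le p}|K(y)|\le e^{C/\epsilon}z^s,\qquad z=\max\{p,\,y_0+3\epsilon\}.\tag{10}$$
If $y<y_0+2\epsilon$, move the contour to $\gamma_{y_0+3\epsilon}$. Otherwise move it to $\gamma_{y_0+\epsilon}$ and collect the residue $G(y)$. In both cases the circle stays at distance at least $\epsilon$ from $y$ and from $[0,y_0]$, so (8) gives (10).

Use (10) with $\epsilon=1/30$ for the part of $|\mu|([0,p])$ that is bounded by $\delta$. Then (9) gives
$$|D_\alpha|\lesssim\max\{p,0.6\}^s\,\delta+b\sup|K| .$$

**Case 1: $s\ge2$.** It remains to show that $\alpha b\sup|K|\lesssim\Lambda^C\Delta$. Let
$$m=\max_{0\le u\le1}u^s(1-u)^k=(s/\alpha)^s(k/\alpha)^k .$$
Then $\Delta=\alpha m(2k)^{-k}$ and $m\ge(s/(e\alpha))^s$. Apply (10) with
$$\epsilon=\tfrac1{90}\max\{s/\alpha,\,1/s\}.$$
Since $\min\{\alpha/s,s\}\le1+s\min\{k/s^2,1\}\le1+4\ln\Lambda$, we have $e^{C/\epsilon}\lesssim\Lambda^{C'}$ for a universal $C'$. So it suffices to prove
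$$z^se^{-ky_0/4}(1-p)^k\le\Lambda^2m .$$
There are three possibilities.

- If $z=p$, the left side is at most $m$.
- If $z>p$ and $y_0\ge30\epsilon$, then $z\le0.54$ and
$$1-p\le1-y_0\le(1-z)(1+7\epsilon)\le(1-z)e^{y_0/4}.$$
The left side is at most $z^s(1-z)^k\le m$.
- If $z>p$ and $y_0<30\epsilon$, then $33/90<1/e$ and $\alpha/s^2\le1+k/s^2$ give
$$z^s\le(33\epsilon)^s\le\Big(\frac s{e\alpha}\Big)^s\max\{1,\alpha/s^2\}^s\le\Lambda^2m .$$

**Case 2: $1\le s<2$.** Here we also use the bound on $\mu([0,p])$. We have
$$K(y)-K(0)=\frac y{2\pi i}\int_{\gamma_2}\frac{G(x)}{x(x-y)}\,dx .$$
The circle contributes $O(y)$. Since $H$ is analytic across the negative axis, the two sides of the slit cancel if $s=1$. If $s>1$, together they contribute at most
$$y\,\frac{|\sin\pi s|}\pi\int_0^2u^{s-2}\,du\le2y .$$
Thus $|K(y)-K(0)|\lesssim y$, and also $|K(0)|\lesssim1$. By (9) and Lemma 4.5, $|D_\alpha|\lesssim\delta+pb$. Finally, $p(1-p)^k\le1/k$ and (2) give
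$$\alpha pb\lesssim(2k)^{-k}\asymp\Lambda\Delta .$$
Since $0.6^s\ge0.36$, this proves the proposition. ∎

**Remark 4.6.** Take $\alpha=k+1$ and $\delta=0$. Proposition 4.2 says that spectra with equal $\mathrm F_1,\dots,\mathrm F_k$ differ in $\mathrm F_{k+1}$ by $O((2k+2)^{-k})$. Ye, Liu, and Deng expected their gap $2(2k+2)^{-k}$ to be optimal, and this confirms it up to a constant.

It is not exactly optimal when the rank is unrestricted. For $k=2$, compare $(\frac12,\frac12)$ with a spectrum of the same purity that has one entry near $2^{-1/2}$ and many tiny entries. The gap tends to $2^{-3/2}-\frac14>\frac1{18}$.

## 5 Lower Bounds

**Theorem 5.1.** *For $n\ge k\ge2$ and $\alpha\ge k+1$,*
$$R_k(n,\alpha)\gtrsim\min\{1,\alpha/n\}+\Lambda^2\Delta^2 .$$
*This holds even if the state is promised to have rank at most $k+1$.*

Section 5.1 constructs the hard spectra. Section 5.2 turns them into a bound on the risk.

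### 5.1 The hard spectra

**Proposition 5.2.** *There are spectra $P,Q$ of length $k+1$ with $\mathrm F_j(P)=\mathrm F_j(Q)$ for $1\le j\le k$ and*
$$\mathrm F_\alpha(P)-\mathrm F_\alpha(Q)\gtrsim\Lambda\Delta .$$

*Proof.* Set
$$\beta=\max\{\alpha,k+4\},\qquad\lambda=1-k/\beta,\qquad L=2/\beta,\qquad\tau_0=\lambda(L/4)^k .$$
Note that $\lambda\ge2L$. Let $T_k$ be the Chebyshev polynomial of the first kind. The polynomial $T(x)=2(L/4)^kT_k(2x/L-1)$ is monic, and its roots sum to $kL/2=1-\lambda$. Consider
$$\chi_\tau(x)=(x-\lambda)T(x)-\tau,\qquad0\le\tau<\tau_0 .$$

At the $k+1$ extremal points of $T$ in $[0,L]$, the values of $(x-\lambda)T(x)$ alternate in sign and have modulus at least $\tau_0$. So $\chi_\tau$ has $k$ distinct roots $x_1,\dots,x_k$ in $(0,L)$. Since $\chi_\tau(\lambda)\le0$, its remaining root satisfies $x_0\ge\lambda$.

Only the constant coefficient depends on $\tau$. The roots therefore form a spectrum $P_\tau$, and by Newton's identities its first $k$ power sums do not depend on $\tau$. Let $Q=P_0$ and $P=\lim_{\tau\uparrow\tau_0}P_\tau$.

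Implicit differentiation gives $dx_i/d\tau=1/\chi_\tau'(x_i)$. By Fact 3.3,
$$\frac d{d\tau}\mathrm F_\alpha(P_\tau)=\frac\alpha{\Gamma(s)}\,\mathbb EX^{s-1},\qquad X=\sum_{i=0}^kx_iE_i.\tag{11}$$

**Case 1: $s\ge4$.** Here $\beta=\alpha$ and $\lambda=s/\alpha$. Jensen's inequality, conditional on $E_0$, gives
$$\mathbb EX^{s-1}\ge\mathbb E(1+x_0(E_0-1))^{s-1}.$$
As a function of $x_0\in[0,1]$, the right side is convex and has derivative zero at $0$. It is therefore nondecreasing, and we may replace $x_0$ by $\lambda$. Thus
$$\frac{\mathbb EX^{s-1}}{\Gamma(s)}\ge\lambda^{s-1}\int_0^\infty\Big(1+\frac k{su}\Big)^{s-1}\frac{u^{s-1}e^{-u}}{\Gamma(s)}\,du\ge\lambda^{s-1}\Lambda .$$
The last step is Jensen's inequality for the Gamma distribution of mean $s$. Integrating (11), the gap is at least $\alpha\tau_0\lambda^{s-1}\Lambda=\Lambda\Delta$.

**Case 2: $1\le s<4$.** We have $\mathbb EX=1$ and $\mathbb EX^2\le2$. The Paley–Zygmund inequality gives $\Pr[X\ge1/2]\ge1/8$, so the derivative in (11) is at least $c\alpha$. The gap is at least
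$$c\alpha\tau_0=\frac{4c\alpha}{k+4}(2k+8)^{-k}\gtrsim(2k)^{-k}.$$
Now apply (2). ∎

### 5.2 MSE lower bounds

The next lemma is an MSE form of [YLD25, Theorem 6], whose one-sided likelihood argument goes back to [CCHL21]. We include a short proof.

**Lemma 5.3.** *If two spectra satisfy $\mathrm F_j(P)=\mathrm F_j(Q)$ for $1\le j\le k$, then for every $n$,*
$$R_k(n,\alpha)\ge\tfrac14\big(\mathrm F_\alpha(P)-\mathrm F_\alpha(Q)\big)^2 .$$

*Proof.* Let $g_i\in\mathbb C^d$ be independent complex Gaussian vectors with covariance $I/d$. Put
$$W=\sum_ip_ig_ig_i^\dagger,\qquad\rho=W/\operatorname{tr}W .$$
Wick's formula gives
$$\Omega:=\mathbb EW^{\otimes k}=d^{-k}\sum_{\pi\in S_k}U_\pi\prod_{\text{cycles }\mathfrak c\text{ of }\pi}\mathrm F_{|\mathfrak c|}(P).$$
This operator is the same for $P$ and $Q$. By Jensen's inequality, $\operatorname{tr}\Omega=\mathbb E(\operatorname{tr}W)^k\ge1$. Let $\bar\rho=\Omega/\operatorname{tr}\Omega$.

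Consider any $k$-copy estimator in dimension $d$. Clip its output to $[0,1]$, and pad it with unused copies so that it has exactly $n$ rounds of $k$ copies. Let $r$ be its worst-case MSE.

Fix its private randomness and a sequence of outcomes, with POVM elements $M_1,\dots,M_n$. For continuous outcomes, use their densities. Each $\operatorname{tr}(M_\ell W^{\otimes k})$ is a sum of squared moduli of homogeneous polynomials in the coordinates of the $g_i$. Repeated use of Fact 3.2 gives
$$\mathbb E\prod_{\ell=1}^n\operatorname{tr}(M_\ell W^{\otimes k})\ge\prod_{\ell=1}^n\operatorname{tr}(M_\ell\Omega)\ge\prod_{\ell=1}^n\operatorname{tr}(M_\ell\bar\rho).$$

Let $\bar E$ be the output when every round receives an independent copy of $\bar\rho$. Multiply the last inequality by the squared distance of the output from $\mathrm F_\alpha(P)$, sum over outcomes, and average over the private randomness. This gives
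$$\mathbb E(\bar E-\mathrm F_\alpha(P))^2\le\mathbb E_W\Big[(\operatorname{tr}W)^{nk}\;\mathbb E\big[(\hat E-\mathrm F_\alpha(P))^2\mid\rho\big]\Big].$$
The right side is at most
$$r+\mathbb E\big|(\operatorname{tr}W)^{nk}-1\big|+2\,\mathbb E|\mathrm F_\alpha(\rho)-\mathrm F_\alpha(P)| .$$

As $d\to\infty$, the Gram matrix of the $g_i$ converges to the identity in every moment. So the last two terms, which do not depend on the estimator, tend to zero. The same argument applies to $Q$, with the same $\bar E$. Adding the two bounds,
$$\tfrac12(\mathrm F_\alpha(P)-\mathrm F_\alpha(Q))^2\le\mathbb E(\bar E-\mathrm F_\alpha(P))^2+\mathbb E(\bar E-\mathrm F_\alpha(Q))^2\le2r+o(1).\qquad∎$$

*Proof of Theorem 5.1.* Proposition 5.2 and Lemma 5.3 give $R_k(n,\alpha)\gtrsim\Lambda^2\Delta^2$. The states used have rank at most $k+1$.

The other term follows from the two-point argument of [CWYZ26, Wan26a], which we recall. Let $\rho_u=\operatorname{diag}(1-u,u)$. For $0<u\le1/(2\alpha)$,
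$$-\frac d{du}\mathrm F_\alpha(\rho_u)\ge\alpha(1-\alpha u)\ge\alpha/2 .$$
Take $u_0=1/(2\alpha)$ and $u_1=u_0-h$, where $h=\frac1{4\alpha}\min\{1,\sqrt{\alpha/n}\}$. The two values of $\mathrm F_\alpha$ differ by at least $\alpha h/2$.

The relative entropy of $\rho_{u_1}^{\otimes n}$ with respect to $\rho_{u_0}^{\otimes n}$ is at most $nh^2/(u_0(1-u_0))\le1/6$. By Pinsker's inequality, their trace distance is below $1/2$. Le Cam's two-point bound gives an MSE of at least $c\min\{1,\alpha/n\}$ for every measurement.

Taking the larger of the two bounds completes the proof. ∎

## References

- [AISW20] J. Acharya, I. Issa, N. V. Shende, A. B. Wagner. Estimating quantum entropy. *IEEE J. Sel. Areas Inf. Theory* 1(2), 2020.
- [BBEM90] B. Beauzamy, E. Bombieri, P. Enflo, H. L. Montgomery. Products of polynomials in many variables. *J. Number Theory* 36, 1990.
- [CCHL21] S. Chen, J. Cotler, H.-Y. Huang, J. Li. Exponential separations between learning with and without quantum memory. FOCS 2021.
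- [CW25] K. Chen, Q. Wang. Improved sample upper and lower bounds for trace estimation of quantum state powers. COLT 2025.
- [CWYZ26] K. Chen, Q. Wang, Z. Yu, Z. Zhang. Simultaneous estimation of nonlinear functionals of a quantum state. *IEEE Trans. Inf. Theory*, 2026.
- [dB05] C. de Boor. Divided differences. *Surv. Approx. Theory* 1, 2005.
- [EAO+02] A. K. Ekert, C. M. Alves, D. K. L. Oi, M. Horodecki, P. Horodecki, L. C. Kwek. Direct estimations of linear and nonlinear functionals of a quantum state. *Phys. Rev. Lett.* 88, 217901, 2002.
- [JVHW17] J. Jiao, K. Venkat, Y. Han, T. Weissman. Maximum likelihood estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory* 63(10), 2017.
- [KLMR26] U. Keskin, J. Luo, M. Majid, M. Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718.
- [KN77] M. G. Krein, A. A. Nudel'man. *The Markov Moment Problem and Extremal Problems*. AMS, 1977.
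- [KV17] W. Kong, G. Valiant. Spectrum estimation from samples. *Ann. Statist.* 45(5), 2017.
- [Liu26] Z. Liu. Optimal single-copy estimation of quantum state moments: the power of adaptivity. arXiv:2609.37781.
- [SLLJ25] M. Shin, J. Lee, S. Lee, K. Jeong. Resource-efficient algorithm for estimating the trace of quantum state powers. *Quantum* 9, 1832, 2025. arXiv:2408.00314.
- [Wan26a] Q. Wang. Towards minimax estimation of high-order functionals by quantum arguments. arXiv:2607.07540.
- [Wan26b] Q. Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600.
- [WC26] C. Wadhwa, S. Chen. Optimal quantum state testing even with limited entanglement. arXiv:2604.07460.
- [YLD25] Q. Ye, Z. Liu, D.-L. Deng. Exponential advantage from one more replica in estimating nonlinear properties of quantum states. arXiv:2509.24000.
- [YS21] J. Yirka, Y. Subaşı. Qubit-efficient entanglement spectroscopy using qubit resets. *Quantum* 5, 535, 2021.
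- [Zen26] S. Zeng. The exact replica threshold for nonlinear moments of quantum states. arXiv:2604.22627.
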